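# RANDOM PAIRS BARELY BEAT LINEAR: THE SHOT EXPONENT OF QUANTUM KERNEL SVMS ON A UNIFORM SCHEDULE

Claude

*Autonomous unpublished manuscript*

## Abstract

A shot on two training examples returns one bit whose mean is their kernel entry. Recent work trains the kernel SVM from one batch of shots on uniformly random pairs, at a cost linear in the number $N$ of examples. We determine how far the exponent of $N$ can be lowered on this schedule. Let $\lambda\le1/20$ be the regularization and $\epsilon\le1$ the decision error, with $\eta=\lambda\epsilon$ below an absolute constant. For all sufficiently large $N$, the worst-case number of random pairs needed to output an $\epsilon$-accurate kernel expansion is

$$N^{\,1-\exp\left(-\widetilde\Theta(\eta^{-2/5})\right)}.$$

Training is therefore possible although almost no example is measured, but the gain is exponentially small in the exponent. The lower bound holds for fidelity kernels on $O(\log(1/\eta))$ qubits and every $N\ge\eta^{-2}$. It keeps the cost linear until $N$ is doubly exponential in $\eta^{-2/5}$. For $\eta^{-2}\le N\le\exp(c\lambda^{-3/2}\epsilon^{-2})$, we also show that the known rate $N\epsilon^{-4}$ is optimal at fixed $\lambda$ up to a factor $\log N$. These lower bounds are specific to the uniform schedule.

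## 1 Introduction

A quantum kernel machine compares two states through their fidelity $K_{ij}=|\langle\psi_i|\psi_j\rangle|^2$. One circuit run, or *shot*, yields a Bernoulli variable with this mean. The cost of training depends on how many shots are taken and on which pairs receive them.

Most methods estimate kernel entries before optimizing, with uniform precision (Gentinetta et al., 2024) or adaptive precision (Xu et al., 2026; Miroszewski, 2026). Anonymous (2026) instead feeds single shots to a stochastic optimizer. The shared-shot version of their Raw-Shot Coordinate Ascent (RSCA) uses independent uniform pairs. This schedule ignores the labels, the regularization and the iterates, so it can be measured in advance. It reaches decision error $\epsilon$ with $O(N\eta^{-4})$ shots, where $\eta=\lambda\epsilon$. Their other method, AMO-Pegasos, removes the factor $N$ by choosing its pairs. Is that factor a cost of coordinate ascent, or of the uniform schedule?

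Almost all of it belongs to the schedule. Draw an edge for each shot. With $o(N)$ random shots the graph is typically a forest, and trees with $k$ edges first appear at about $N^{1-1/k}$ shots. The exponent of $N$ is thus set by the size of the trees needed to approximate the SVM. We show that the logarithm of this size is $\eta^{-2/5}$, up to logarithmic factors.

Our contributions, for $\lambda\le1/20$, $\epsilon\le1$ and small $\eta$, are:

- **An obstruction to sublinear training.** On a chain of quantum states, the SVM transmits a sign that is invisible to every tree with at most $\exp(c\eta^{-2/5})$ vertices. This gives a nearly linear lower bound on the uniform schedule for all $N\ge\eta^{-2}$ (Theorem 1).
- **A sublinear learner with the same power $2/5$.** Trees of size $\exp(\widetilde O(\eta^{-2/5}))$ suffice for every normalized kernel, once $N$ is large enough (Theorem 2).
- **Near-optimality of RSCA at moderate sizes.** For $\eta^{-2}\le N\le\exp(c\lambda^{-3/2}\epsilon^{-2})$ and fixed $\lambda$, no learner on the uniform schedule improves on RSCA by more than $O(\log N)$ (Theorem 3).

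The closest methodological precedent is Kong & Valiant (2018), who obtain sublinear sample exponents from path statistics. Appendix A discusses this and the other ideas we use.

## 2 Setting and oracle model

We use the objective of Anonymous (2026). The labels are $y_i\in\{\pm1\}$, and the kernel satisfies $K_{ij}=\langle\phi_i,\phi_j\rangle\in[0,1]$. For a fidelity kernel, $\phi_i=|\psi_i\rangle\langle\psi_i|$. Let $\xi=y_I\phi_I$ for a uniform index $I$, and let $w^\star$ minimize

$$P(w)=\frac\lambda2\|w\|^2+\mathbb E\,(1-\langle w,\xi\rangle)_+ .$$

A vector $w$ is optimal exactly when there are multipliers $a\in[0,1]$ with

$$\lambda w=\mathbb E[a\xi],\qquad a=1\text{ if }\langle w,\xi\rangle<1,\qquad a=0\text{ if }\langle w,\xi\rangle>1. \tag{1}$$

Taking the inner product with $w^\star$ gives $\|w^\star\|\le B:=\lambda^{-1/2}$.

**Uniform schedule.** The learner receives the labels and $T$ independent uniform pairs $(i,j)\in[N]^2$. Each pair comes with a fresh bit $Z_{ij}\sim\mathrm{Bernoulli}(K_{ij})$, and every pair is charged. The learner outputs arbitrary real coefficients defining $\widehat w=\sum_ic_i\phi_i$. Its computation is unrestricted.

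**Error and cost.** The decision error is $\max_i|\langle\widehat w-w^\star,\phi_i\rangle|$. Let $T^\star$ be the least $T$ for which some learner has error at most $\epsilon$, with probability at least $2/3$, on every training set of size $N$. Our upper bound controls the larger error $\|\widehat w-w^\star\|$, so the results hold for either measure.

Throughout, $\lambda\le1/20$, $\epsilon\le1$ and $\eta=\lambda\epsilon\le\eta_0$. The symbols $\eta_0,c,C$ denote positive absolute constants.

## 3 Trees of shots as optimization primitives

### 3.1 Tree moments

For a rooted tree $\tau$ whose root has subtrees $\tau_1,\dots,\tau_p$, define

$$t_\tau(\xi)=\prod_{l=1}^p\langle m_{\tau_l},\xi\rangle,\qquad m_\tau=\mathbb E[t_\tau(\xi)\,\xi].$$

A single vertex has $t_\tau=1$. Place independent uniform examples on the vertices of $\tau$ and take one shot per edge. If $\Pi$ is the product of $y_iy_jZ_{ij}$ over the edges, then integrating from the leaves gives

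$$\mathbb E\,\Pi=\mathbb E\,t_\tau,\qquad \mathbb E[\Pi\,\xi_{\rm root}]=m_\tau,\qquad|\Pi|\le1. \tag{2}$$

A vector has *order* $k$ if it is a linear combination of moments $m_\tau$ with at most $k$ vertices. A function has order $k$ if it is a linear combination of functions $t_\tau$ with at most $k$ edges. Three rules follow:

- If $b$ has order $k$, so does $\langle b,\xi\rangle$.
- Orders add when functions are multiplied.
- If $f$ has order $k$, then $\mathbb E[f\xi]$ has order $k+1$.

Let $\mathcal C(k,A)$ consist of the vectors of order $k$ whose coefficients have $\ell_1$ norm at most $A$. This set is compact and convex, and it contains zero.

### 3.2 Training from a forest

The learner replaces the hinge by a polynomial approximation. On $\mathcal C(k,A)$, the resulting objective depends on the data only through finitely many numbers $\mathbb E\,t_\tau$. The learner finds disjoint copies of these trees among the measured pairs and estimates the numbers by Eq. 2. It then minimizes over the coefficients and replaces each $m_\tau$ by its estimate, which is a kernel expansion. Appendix B.4 gives the details.

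## 4 Guarantees and information limits

Proofs are in Appendix B.

**Theorem 1 (Lower bound).** *There is an integer $k\ge\exp(c\eta^{-2/5})$ such that, for every $N\ge\eta^{-2}$,*

$$T^\star\ge N^{1-1/k}/200 .$$

*The bound holds already for pure-state fidelity kernels on $O(\log(1/\eta))$ qubits.*

In particular, $T^\star\ge N/400$ whenever $\eta^{-2}\le N\le2^k$.

The hard instance has a chain of $J$ coordinates. Examples on the margin force neighboring coordinates of $w^\star$ to agree. Rare decoy examples cancel the covariance between neighbors, so a tree must branch each time it passes a signal along the chain. The chain can sustain a solution component of norm about $1/(\lambda J^{5/2})$. Setting this equal to $\epsilon$ gives $J\asymp\eta^{-2/5}$.

**Theorem 2 (Sublinear training).** *There is an integer $k\le\exp(C\eta^{-2/5}\log^3(1/\eta))$ with the following property. For every $N\ge N_0(\lambda,\epsilon)$ and every kernel as in Section 2, $\lceil N^{1-1/k}\rceil$ uniform shots suffice to achieve $\|\widehat w-w^\star\|\le\epsilon$ with probability at least $2/3$.*

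The proof projects $w^\star$ onto sets of geometrically increasing order. The margins of these projections track a martingale, and its increments control the variance of the tracking errors. A weighted average of $D$ suitable projections then has objective gap $\widetilde O(1/(\lambda D^5))$.

Together, the theorems show that for all sufficiently large $N$,

$$\exp\!\big(-C\eta^{-2/5}\log^3(1/\eta)\big)\;\le\;1-\frac{\log T^\star}{\log N}\;\le\;\exp\!\big(-c\eta^{-2/5}\big).$$

At smaller sizes, the accuracy dependence of RSCA is needed as well.

**Theorem 3 (Moderate sizes).** *If $\eta^{-2}\le N\le\exp(c\lambda^{-3/2}\epsilon^{-2})$, then $T^\star\ge cN\lambda^{-3}\epsilon^{-4}/\log N$. The bound holds already for one-qubit fidelity kernels.*

Table 1: Shots to decision error $\epsilon$, with $\eta=\lambda\epsilon$.

| Result | Pairs | Shots | Range |
|---|---|---|---|
| AMO (Anonymous, 2026) | chosen | $\widetilde O(\eta^{-6})$ | all $N$ |
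| Shared-shot RSCA (Anonymous, 2026) | uniform | $O(N\eta^{-4})$ | all $N$ |
| Theorem 1 | uniform | $\Omega(N^{1-\exp(-c\eta^{-2/5})})$ | $N\ge\eta^{-2}$ |
| Theorem 2 | uniform | $N^{1-\exp(-\widetilde O(\eta^{-2/5}))}$ | $N\ge N_0$ |
| Theorem 3 | uniform | $\Omega(\lambda N\eta^{-4}/\log N)$ | $\eta^{-2}\le N\le e^{c\lambda^{-3/2}\epsilon^{-2}}$ |

**The role of the hinge.** For the squared loss $\frac12(1-\langle w,\xi\rangle)^2$, put $\Sigma=\mathbb E[\xi\otimes\xi]$. The optimum is $\sum_{n\ge0}(1+\lambda)^{-n-1}(I-\Sigma)^n\,\mathbb E\xi$, and each $\Sigma^n\mathbb E\xi$ is the moment of a path. Truncating the series shows that $k=O(\lambda^{-1}\log(1/\eta))$ suffices. At fixed $\lambda$, the required tree size is thus at most logarithmic in $1/\epsilon$ for ridge regression, but exponential in $\epsilon^{-2/5}$ for the SVM.

## 5 Limitations

The lower bounds do not apply to learners that choose their pairs or skip scheduled pairs free of charge. They are worst-case bounds, and the constants are not optimized. Theorem 2 is information-theoretic: by Theorem 1, its sublinear regime needs doubly exponential $N$. The two bounds on $\log k$ differ by a factor $\log^3(1/\eta)$, and Theorem 3 differs from RSCA's bound by a factor $\lambda^{-1}\log N$. Between the ranges of Theorems 3 and 2, we do not determine the dependence on $\epsilon$.

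## 6 Conclusion

On a uniform schedule, the linear cost of RSCA is asymptotically suboptimal, but its exponent can fall by only $\exp(-\widetilde\Theta(\eta^{-2/5}))$. In the worst case, a substantial saving in $N$ requires a different choice of pairs.

## A Expanded related-work comparison

**Kernel access.** The lower bound of Anonymous (2026) prices one hinge decision. Gil-Fuster et al. (2026) treat inference with known coefficients, and Cesa-Bianchi et al. (2015) treat chosen, exact kernel queries. Romancino et al. (2026) train linear readouts with one shot per known state. We know of no earlier sublinear guarantee for the SVM on the uniform schedule.

**Paths and trees.** Kong & Valiant (2018) estimate how well a linear model fits from a number of samples sublinear in the dimension. Our estimator adapts their use of path statistics to trees. Cesa-Bianchi et al. (2010) use products of independent noisy observations to estimate polynomials in kernel learning. Tree expansions also describe message-passing algorithms (Montanari & Wein, 2022).

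Tree counts characterize fractional isomorphism of graphs (Dvořák, 2010; Dell et al., 2018), and Böker (2021) gives a metric version. Convex quadratic programs, including SVMs, respect the corresponding symmetries (Mladenov et al., 2017). Our contribution is to find the tree size needed for a given accuracy.

**Proof techniques.** Chains are classical in first-order lower bounds (Nesterov, 2004), where they force depth. Our decoys also force branching. They resemble the overloaded edges in the analysis of Christiano et al. (2011). The selection of projections in Appendix B.3 is an energy-increment argument, as in Lovász & Szegedy (2007). Theorem 3 adapts moment matching (Cai & Low, 2011; Vinayak et al., 2019), and Lemma 4 uses standard SVM stability (Steinwart & Christmann, 2008).

## B Proofs

### B.1 From training to testing

Let $\mathcal D_v$, $v=\pm1$, be distributions of labelled states, and suppose that $W_v$ satisfies Eq. 1 under $\mathcal D_v$. Fix two *witness* states with features $\phi_+,\phi_-$, and put $G(w)=\frac12\langle w,\phi_+-\phi_-\rangle$. Form a training set from the two witnesses, labelled $+1$, and $N-2$ independent draws from $\mathcal D_v$.

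**Lemma 4.** *Suppose that $N\ge\eta^{-2}$ and $vG(W_v)\ge12\epsilon$. Consider any record that contains the learner's input and all the numbers $G(\phi_i)$. If the learner has decision error at most $\epsilon$ with probability at least $2/3$, then the two laws of the record have total variation distance at least $1/4$.*

*Proof.* Let $\xi_i=y_i\phi_i$. Let $a_i$ be the multipliers of $W_v$, extended to the witnesses by the rule in Eq. 1. Let $a_i^\star$ be the multipliers of $w^\star$. Then $(a_i^\star-a_i)\langle w^\star-W_v,\xi_i\rangle\le0$ for each $i$. Averaging and applying Cauchy–Schwarz gives

$$\lambda\|w^\star-W_v\|\le\Big\|\frac1N\sum_ia_i\xi_i-\lambda W_v\Big\|.$$

The right side has second moment at most $1/N+16/N^2\le2/N$. Hence $\|w^\star-W_v\|\le10\epsilon$ with probability at least $0.98$.

The witnesses are training examples, so a successful learner has $|G(\widehat w)-G(w^\star)|\le\epsilon$. Thus $G(\widehat w)=\sum_ic_iG(\phi_i)$ has sign $v$ with probability at least $0.64$. This sign can be computed from the record. ∎

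### B.2 A chain that forces branching

*Proof of Theorem 1.* For a large integer $r$ chosen below, set

$$J=3r,\qquad s=\frac1{4J},\qquad\mu=\frac1{(J+1)(1+s^2)},\qquad t=\sqrt{\frac{16\lambda(J+1)}J}\le1 .$$

**The states.** Use the orthonormal basis $|o\rangle,|*\rangle,|{-1}\rangle,|0\rangle,\dots,|J\rangle$. An example has a uniform label $y$ and an independent uniform *type* $j\in\{0,\dots,J\}$. Its state is

$$|\psi\rangle=\tfrac12\big(y|o\rangle+\alpha|*\rangle+\beta|j-1\rangle+\beta'|j\rangle\big).$$

The numbers $\alpha,\beta,\beta'$ have modulus one, and their imaginary parts have independent uniform signs. With $\sigma$ a further uniform sign, their real parts are as follows.

| Kind | Probability within the type | $\mathrm{Re}\,\alpha$ | $\mathrm{Re}\,\beta$ | $\mathrm{Re}\,\beta'$ |
|---|---|---|---|---|
| source ($j=0$) | $1$ | $0$ | $0$ | $(2J+1)s^2/(1+s^2)$ |
| link ($j\ge1$) | $1/(1+s^2)$ | $t$ | $\sigma s$ | $-\sigma s$ |
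| decoy ($j\ge1$) | $s^2/(1+s^2)$ | $t$ | $\sigma$ | $\sigma$ |

This defines $\mathcal D_+$. To obtain $\mathcal D_-$, negate $\beta'$ in type $r$ only. In every type $j\ge1$ and for all integers $n,n'$,

$$\mathbb E[\beta^n\beta'^{\,n'}]=0\qquad\text{if }n+n'\text{ is odd, or if }|n|=|n'|=1. \tag{3}$$

The first case follows from the symmetry $(\beta,\beta')\mapsto(-\beta,-\beta')$. In the second case the expectation is $\mathbb E[\mathrm{Re}\,\beta\,\mathrm{Re}\,\beta']$, in which links and decoys cancel.

**The SVM solution.** Let $\beta_u=2\langle u|\psi\rangle$ for $u\ne o$, and consider

$$W=2\sum_{u\ne o}w_u\big(|o\rangle\langle u|+|u\rangle\langle o|\big).$$

Its margin on an example is $\sum_uw_u\,\mathrm{Re}\,\beta_u$. If the multipliers depend only on the type and the real parts, averaging over $y$ and the imaginary signs reduces the first condition of Eq. 1 to

$$8\lambda w_u=\mathbb E[a\,\mathrm{Re}\,\beta_u]\qquad(u\ne o). \tag{4}$$

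Under $\mathcal D_+$, take $w_*=1/t$, $w_{-1}=0$ and $w_0=\dots=w_J=\nu$, where $\nu=\mu s^2/(8\lambda)$. Then $\nu\sqrt r=\Theta(\lambda^{-1}r^{-5/2})$. Choose the largest $r$ with $\nu\sqrt r\ge6\epsilon$. It satisfies $r=\Theta(\eta^{-2/5})$ and $\nu=O(\epsilon/\sqrt r)$, so $\nu<1$ when $\eta_0$ is small.

Sources have margin below one and receive $a=1$. Decoys have margin $1+2\sigma\nu$ and receive $a=\mathbf 1\{\sigma=-1\}$. Links have margin exactly one, and in type $j$ we give them

$$a=\tfrac12-\sigma\pi_j,\qquad \pi_j=\big(2(J-j)+\tfrac32\big)s\le\tfrac12 .$$

For $u=*$, the right side of Eq. 4 is $Jt/(2(J+1))=8\lambda/t$. For $u=-1$ it is zero.

Type $j\ge1$ contributes $-\mu s\pi_j-\mu s^2/2$ to coordinate $j-1$, and $\mu s\pi_j-\mu s^2/2$ to coordinate $j$. The source contributes $(2J+1)\mu s^2$ to coordinate $0$. At each coordinate $0,\dots,J$, these contributions sum to $\mu s^2=8\lambda\nu$. So Eq. 4 holds, and this operator is $W_+$.

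The unitary that negates $|j\rangle$ for all $j\ge r$ maps $\mathcal D_+$ to $\mathcal D_-$. Therefore $W_v$ has $w_j=v\nu$ for $j\ge r$. Take the witnesses

$$\frac1{\sqrt2}\Big(|o\rangle\pm r^{-1/2}\sum_{j=2r+1}^{3r}|j\rangle\Big).$$

Then $vG(W_v)=2\nu\sqrt r\ge12\epsilon$, and $G(\phi_i)=0$ for examples of type at most $2r$.

**Small trees do not see $v$.** Let the record contain the schedule, shots, labels and types, together with the states of all examples of type above $2r$. It determines every $G(\phi_i)$. Apart from the shots, its law does not depend on $v$.

Condition on everything in the record except the shots. Discard loops, whose outcome is always one. Suppose that the witnesses are isolated and that every component of the shot graph is a tree with at most $k:=2^r$ vertices. We show that the law of the shots does not depend on $v$.

The probability of any outcome is a signed sum of expectations $\mathbb E\prod_{ii'\in F}K_{ii'}$ over subforests $F$. Expand each factor as

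$$K_{ii'}=\sum_{u,u'}\overline{\psi_{i,u}}\,\psi_{i,u'}\,\psi_{i',u}\,\overline{\psi_{i',u'}} .$$

A term of the expansion assigns a pair $(u,u')$ to each edge. Say that the edge *carries* $l\in\{0,\dots,J\}$ if exactly one of $u,u'$ equals $l$. In a nonzero term, both ends of such an edge have type $l$ or $l+1$.

Fix a term with nonzero expectation. This expectation factors over the vertices. A vertex of type $j\in\{1,\dots,2r\}$ contributes a multiple of $\mathbb E[\beta^n\beta'^{\,n'}]$. Here $n$ is a sum of signs over its edges carrying $j-1$, and $n'$ is a sum of signs over its edges carrying $j$. By Eq. 3, $n$ and $n'$ have the same parity. Call the vertex *odd* if both are odd. The term can depend on $v$ only if some vertex of type $r$ is odd.

Call a vertex *marked* if it is odd or has type $0$ or $2r+1$. Define the depth of a marked vertex of type $j$ to be $\min\{j,2r+1-j\}$.

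By Eq. 3, an odd vertex of type $j$ has $\max\{|n|,|n'|\}\ge3$. It therefore has three edges carrying the same $l\in\{j-1,j\}$. From each of them, continue along edges carrying $l$ for as long as possible. The walk ends at a vertex with exactly one such edge. That vertex has type $l$ or $l+1$ and is marked. Thus an odd vertex of depth $d$ has three different edges leading to marked vertices of depth at least $d-1$.

A *branch* is either part of a tree after one edge is deleted. We claim that a branch containing a marked vertex of depth $d$ has at least $2^d$ vertices. This is clear for $d=0$. Otherwise the vertex is odd, and at least two of its three edges lead away from the deleted edge. They give two disjoint smaller branches, each containing a marked vertex of depth at least $d-1$. Induction on the size of the branch proves the claim.

An odd vertex of type $r$ would therefore lie in a tree with at least $3\cdot2^{r-1}>k$ vertices. No such tree is present, so the two laws agree.

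**The random graph.** Let $T\le N^{1-1/k}/200$. Any $p$ specified edges all occur with probability at most $(2T/N^2)^p$. By Cayley's formula, a component with more than $k$ vertices occurs with probability at most

$$\binom N{k+1}(k+1)^{k-1}\Big(\frac{2T}{N^2}\Big)^k\le N\Big(\frac{2eT}N\Big)^k<0.03 .$$

A cycle or repeated pair occurs with probability at most $\sum_{p\ge2}(2T/N)^p<0.01$. A witness is measured with probability at most $4T/N\le0.02$. The two records are thus within total variation distance $0.06$, and Lemma 4 rules out a successful learner. The states have dimension $3r+4$, which gives the qubit bound. ∎

### B.3 Approximating the SVM by tree moments

**Proposition 5.** *Let $0<\delta\le\lambda$. There are $k$ and $A$, depending only on $\lambda$ and $\delta$, with*

$$\log k\le C(\lambda\delta)^{-1/5}\log^3(1/\delta),$$

*such that every training set has a vector $b\in\mathcal C(k,A)$ with $\|b\|\le B$ and $P(b)\le P(w^\star)+C\delta$.*

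*Proof.* Set

$$\gamma=(\lambda\delta)^{1/5},\qquad D=1+\lceil4\gamma^{-1}\log(1/\delta)\rceil,\qquad\zeta=\delta^4,\qquad n=\lceil B^2/\zeta^2\rceil .$$

Then $B\le\delta^{-1/2}$ and $1/\gamma\le D\le C/\delta$. Write $\ell(z)=z_+$ and $g^\star=1-\langle w^\star,\xi\rangle$.

**Step 1: projections and a filtration.** We construct vectors $b_j$ of order $k_j$ and norm at most $B$, starting from $b_0=0$ and $k_0=1$. Put $g_j=1-\langle b_j,\xi\rangle$.

For each level $j\ge1$, attach to $\xi$ a set of $n$ random signs with mean $\langle b_j,\xi\rangle/B$. All signs are independent given $\xi$, and they are used only in this proof. Let $\mathcal F_j$ be generated by the signs of levels $1,\dots,j$, and write $\mathbb E_j$ for the conditional expectation. The average of the signs at level $j$ estimates $g_j$ with $L^2$ error at most $B/\sqrt n\le\zeta$. Hence

$$\mathbb E|g_j-\mathbb E_lg_j|\le\zeta\qquad(l\ge j). \tag{5}$$

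Suppose that $b_1,\dots,b_{j-1}$ have been chosen, with $k_l\ge2k_{l-1}$. Let $\omega$ be any $\mathcal F_{j-1}$-measurable variable with $|\omega|\le1$. Then $\mathbb E[\omega\mid\xi]$ is a polynomial of degree at most $n$ in each $\langle b_l,\xi\rangle$, so it has order $2nk_{j-1}$. For a vector $b$, consider the test vectors

$$u=\mathbb E[\omega\xi]\qquad\text{and}\qquad u=B^{-1}\mathbb E[\omega\langle b,\xi\rangle\xi].$$

Their orders exceed that of $b$ by at most $2nk_{j-1}+1$. Their coefficient norms are bounded in terms of $n$, $j$ and the coefficient bounds for $b,b_1,\dots,b_{j-1}$.

We can therefore fix $n+1$ nested sets of the form $\mathcal C(\cdot,\cdot)$, with parameters independent of the data, such that if $b$ lies in one set then every $b\pm\zeta u$ lies in the next. The first set is the last set of the previous level, or $\{0\}$ if $j=1$. The last set has order

$$k_j=k_{j-1}+n(2nk_{j-1}+1)\le4n^2k_{j-1}. \tag{6}$$

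The squared distances from $w^\star$ to these sets lie in $[0,B^2]$, so two consecutive ones differ by at most $\zeta^2$. Let $b_j$ be the projection of $w^\star$ onto the smaller of those two sets, and put $d_j=\|w^\star-b_j\|$. That set is convex and contains $0$ and $b_{j-1}$. Therefore

$$\|b_j\|^2\le\|w^\star\|^2-d_j^2,\qquad\|b_j-b_{j-1}\|^2\le d_{j-1}^2-d_j^2 . \tag{7}$$

Each test vector for $b_j$ has $\|u\|\le1$ and satisfies $\|w^\star-b_j\mp\zeta u\|^2\ge d_j^2-\zeta^2$. Expanding the square gives $|\langle w^\star-b_j,u\rangle|\le\zeta$. Consequently, for every $\omega$ as above,

$$|\mathbb E[\omega(g^\star-g_j)]|\le\zeta,\qquad|\mathbb E[\omega g_j(g^\star-g_j)]|\le2B\zeta . \tag{8}$$

**Step 2: a martingale.** Define

$$z_j=\mathbb E_jg^\star,\qquad s_j=g_j-g_{j-1},\qquad\chi_j=\mathbb E_js_j-\mathbb E_{j-1}s_j .$$

Then $(z_j)$ is a martingale, and $\chi_j$ is a martingale difference with $|\chi_j|\le2\|b_j-b_{j-1}\|$. All these variables are $O(B)$. We have the identity

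$$g_j-z_{j-1}-\chi_j=(s_j-\mathbb E_js_j)+(g_{j-1}-\mathbb E_{j-1}g_{j-1})-\mathbb E_{j-1}(g^\star-g_j).$$

Equation 5 bounds the first two terms. The first part of Eq. 8 bounds the third, with $\omega$ equal to its sign. Thus

$$\mathbb E|g_j-z_{j-1}-\chi_j|\le4\zeta . \tag{9}$$

Write $\Delta_j=z_j-z_{j-1}$. Since $\omega\chi_j$ is $\mathcal F_j$-measurable, Eqs. 9 and 8 give

$$\begin{aligned}\mathbb E[\omega\chi_j(\Delta_j-\chi_j)]&=\mathbb E[\omega\chi_j(g^\star-z_{j-1}-\chi_j)]\\&=\mathbb E[\omega(g_j-z_{j-1})(g^\star-g_j)]+O(B\zeta)=O(B\zeta).\end{aligned}$$

This holds for every $\omega$. Hence $e_j:=|\mathbb E_{j-1}[\chi_j(\Delta_j-\chi_j)]|$ satisfies

$$\mathbb E e_j\le CB\zeta . \tag{10}$$

**Step 3: a window of slow progress.** Define

$$\Psi_j=\delta+\tfrac\lambda2d_j^2+\mathbb E\ell(g^\star)-\mathbb E\ell(z_j).$$

By Eq. 7 and Jensen's inequality, $\Psi_j$ is nonincreasing and at least $\delta$. Also $\Psi_0\le\delta+P(w^\star)\le2$. Among the first $\lceil\log_2(2/\delta)\rceil$ windows of $2D$ levels, some window $(j_0,j_1]$ therefore has $\Psi_{j_1}\ge\Psi/2$, where $\Psi:=\Psi_{j_0}$.

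Put $Y=\sqrt{2\Psi/(\lambda D)}$. By Eq. 7, the squared steps in this window sum to at most $DY^2$. So the window contains a set $\mathcal G$ of $D$ levels with $\|b_j-b_{j-1}\|\le Y$. On these levels, $|\chi_j|\le2Y$.

**Step 4: variance near the hinge.** Let $\iota_j=\mathbf 1\{|z_{j-1}|\le4Y\}$ and $h(z)=\sqrt{z^2+Y^2}-Y$. The function $h$ is convex, satisfies $0\le h(z)\le|z|$, and has $h''\ge c/Y$ on $[-5Y,5Y]$. For $|z|\le4Y$, $|\chi|\le2Y$ and every real $\Delta$, it follows that

$$2\chi\Delta-\chi^2\le\min\{\Delta^2,4Y|\Delta|\}\le C_1Y\big[h(z+\Delta)-h(z)-h'(z)\Delta\big],$$

where $C_1$ is absolute. Since $\chi^2=(2\chi\Delta-\chi^2)-2\chi(\Delta-\chi)$, every $l\in\mathcal G$ satisfies

$$\iota_l\,\mathbb E_{l-1}\chi_l^2\le C_1Y\,\mathbb E_{l-1}[h(z_l)-h(z_{l-1})]+2e_l .$$

For $j\in\mathcal G$, define

$$S_j=\gamma\sum_{l\in\mathcal G,\ l>j}\iota_l\chi_l,\qquad\kappa=C_1\gamma^2Y .$$

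The summands of $S_j$ are martingale differences. The process $h(z_l)$ is a nonnegative submartingale bounded by $\mathbb E_l|g^\star|$. Summing the preceding inequality therefore gives

$$\mathbb E_{j-1}S_j^2\le\kappa\,\mathbb E_{j-1}|g^\star|+2\gamma^2\sum_{l\in\mathcal G,\ l>j}\mathbb E_{j-1}e_l . \tag{11}$$

Moreover, $\mathbb E_{j-1}|g^\star|=|z_{j-1}|+2\rho_j$, where $\rho_j=\mathbb E_{j-1}\ell(g^\star)-\ell(z_{j-1})$ is nonnegative and has mean at most $\Psi$.

**Step 5: averaging.** Give the first level of $\mathcal G$ the weight $(1+\gamma)^{1-D}\le\delta^2$. Give each later level $l\in\mathcal G$ the weight $q_l=\gamma\sum_{j\in\mathcal G,\,j<l}q_j$. The weights sum to one. Let $b=\sum_jq_jb_j$, so that $\|b\|\le B$.

Put $u_j=z_{j-1}+(1-\iota_j)\chi_j$. By the choice of weights, $\sum_jq_jS_j$ equals $\sum_lq_l\iota_l\chi_l$ with its first term omitted. The omitted term is $O(B\delta^2)$. By Eq. 9, the gap $1-\langle b,\xi\rangle=\sum_jq_jg_j$ is therefore within $O(\delta)$ in $L^1$ of $\sum_jq_j(u_j+S_j)$. Convexity gives

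$$\mathbb E\ell(1-\langle b,\xi\rangle)\le\sum_jq_j\,\mathbb E\ell(u_j+S_j)+O(\delta). \tag{12}$$

Fix $j\in\mathcal G$ and write $z=z_{j-1}$. The definition of $\iota_j$ ensures that $|u_j-z|\le|z|/2$. Checking the two signs of $z$ separately gives

$$\ell(u_j+S_j)\le\ell(z)+\mathbf 1\{z>0\}(u_j+S_j-z)+\big(|S_j|-|z|/2\big)_+ .$$

The middle term has mean zero. By the arithmetic–geometric mean inequality, the last term is at most $S_j^2/(2|z|+8\kappa)+2\kappa$. By Eqs. 11 and 10, its mean is at most

$$\frac\kappa2+\frac\Psi4+2\kappa+\frac{CDB\zeta}Y\le3\kappa+\frac\Psi4+O(\delta),$$

where we used $Y\ge\sqrt{\delta/D}$.

Insert this in Eq. 12 and use $\mathbb E\ell(z_{j-1})\le\mathbb E\ell(z_{j_1})$. Equation 7 and convexity also give $\|b\|^2\le\|w^\star\|^2-d_{j_1}^2$. Together these yield

$$P(b)-P(w^\star)\le-\Psi_{j_1}+\frac\Psi4+3\kappa+O(\delta)\le-\frac\Psi4+3\kappa+O(\delta).$$

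Finally, $\kappa^2\le C\gamma^5\Psi/\lambda=C\delta\Psi$. Hence $3\kappa\le\Psi/4+O(\delta)$, and $P(b)-P(w^\star)=O(\delta)$.

We used $O(\gamma^{-1}\log^2(1/\delta))$ levels. By Eq. 6, each level multiplies the order by $\delta^{-O(1)}$. This gives the bound on $\log k$. ∎

### B.4 Finding the trees

*Proof of Theorem 2.* Apply Proposition 5 with $\delta=c\lambda\epsilon^2$, and call its order $k'$. By Jackson's theorem, some polynomial $p$ of degree $O(B/\delta)$ is within $\delta$ of $m\mapsto(1-m)_+$ on $[-2B,2B]$.

For $b=\sum_\tau c_\tau m_\tau\in\mathcal C(k',A)$, both $\|b\|^2$ and $\mathbb E\,p(\langle b,\xi\rangle)$ are linear combinations of numbers $\mathbb E\,t_\tau$. The trees involved have at most $k''=k'\max\{2,\deg p\}$ edges. The coefficients are known functions of $(c_\tau)$, bounded in terms of $\lambda$ and $\epsilon$.

Suppose first that we have $M$ independent measured copies of each rooted tree with at most $k''$ edges. By Eq. 2, the sample averages estimate each $\mathbb E\,t_\tau$ and each $m_\tau$ with mean squared error at most $1/M$. For some $M=M(\lambda,\epsilon)$, the following statements then hold with probability at least $0.9$, uniformly over the allowed coefficients:

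- The estimates of $\|b\|^2$ and $\mathbb E\,p(\langle b,\xi\rangle)$ have error at most $\delta$.
- The expansion $\sum_\tau c_\tau\widehat m_\tau$ is within $\epsilon/2$ of $b$.

Minimize the estimated objective subject to the estimated squared norm being at most $B^2+\delta$. The vector from Proposition 5 is feasible, and every feasible vector has norm at most $2B$. The minimizer $b$ thus has $P(b)-P(w^\star)=O(\delta)$. For small $c$, strong convexity gives $\|b-w^\star\|\le\epsilon/2$. The corresponding expansion is within $\epsilon$ of $w^\star$.

It remains to find the copies. We use the following threshold theorem (Janson et al., 2000, Theorem 3.4). Let $H$ be a fixed graph with at least one edge, and let $m(H)$ be the largest ratio of edges to vertices among its subgraphs. If $T/N^{2-1/m(H)}\to\infty$, then a uniform graph with $N$ vertices and $T$ edges contains $H$ with probability tending to one.

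Let $H$ be the disjoint union of all the required trees. Then $m(H)=k''/(k''+1)$, and the threshold is $N^{1-1/k''}$. Take $k=k''+1$ and $T=\lceil N^{1-1/k}\rceil$. Since $T=o(N)$, the schedule has no loops or repeated pairs with probability $1-o(1)$. Given this event, it is a uniform graph, so it contains $H$ with probability $1-o(1)$.

Choose an embedding of $H$ uniformly, without looking at labels or outcomes. By permutation symmetry, its vertices form a uniform tuple of distinct indices. This tuple is within total variation distance $|V(H)|^2/N$ of independent uniform indices. The success probability is therefore at least $0.9-o(1)$, uniformly over training sets. Finally, $\log k=O(\eta^{-2/5}\log^3(1/\eta))$. ∎

### B.5 A one-qubit bound at moderate sizes

*Proof of Theorem 3.* **Two matched distributions.** Let $V$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$. Put $F(u)=V(u-h)-V(u+h)$, where the absolute constant $h\in(0,1]$ is small enough that $\int(1+|u|)|F(u)|\,du\le0.01$.

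Let $\mu_+$ be proportional to a unit atom at $h$ plus the density $(-F)_+$. Let $\mu_-$ be proportional to a unit atom at $-h$ plus the density $F_+$. Since $\int F=0$, the two normalizing constants agree. The characteristic functions of $\mu_\pm$ agree on $[-1,1]$, and each atom has the same mass $M\ge0.99$.

**The states.** Put $s=240\eta$, $\bar s=\sqrt{1-s^2}$ and $\Delta=s^2/(10\sqrt\lambda)$. Using angles in $(0,\pi/2)$, define $\theta_0$ and $L$ by

$$\bar s\sin(\theta_0\pm h/L)=2\sqrt\lambda\pm\Delta .$$

Then $L=\Theta(\lambda^{-3/2}\epsilon^{-2})$, and $\Delta+1/L\le\sqrt\lambda/10$ when $\eta_0$ is small.

Under $\mathcal D_v$, draw independent uniform signs $y,\sigma$, and then $U\sim\mu_{\sigma v}$. Set $\theta=\theta_0+U/L$ and $t=\bar s\sin\theta$. The example has label $y$ and Bloch vector $\mathbf r=(yt,\,y\sigma s,\,\bar s\cos\theta)$. Its feature vector is $(1,\mathbf r)/\sqrt2$.

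**The SVM solution.** Take $W_v=\sqrt2\,(0,w_1,w_2,0)$, with $w_1=1/(2\sqrt\lambda)$ and $w_2=-12\epsilon v$. The margin is $w_1t+w_2\sigma s$. It equals one at the atoms, where $t=2\sqrt\lambda+\sigma v\Delta$. For multipliers that do not depend on $y$, the first condition of Eq. 1 becomes

$$\mathbb E[at]=\sqrt\lambda,\qquad\mathbb E[a\sigma v]=-0.1 .$$

Away from the atoms, let $a$ indicate a margin below one. Since $|t|\le4\sqrt\lambda(1+|U|)$, these examples contribute amounts $R_1,R_2$ to the two equations with $|R_1|\le0.04\sqrt\lambda$ and $|R_2|\le0.01$.

On the atoms, put $a=a_0+a_1\sigma v$. The equations become

$$M(2\sqrt\lambda\,a_0+\Delta a_1)=\sqrt\lambda-R_1,\qquad Ma_1=-0.1-R_2 .$$

Their solution has $|a_1|\le0.12$ and $a_0\in[0.4,0.6]$. So the multipliers lie in $[0,1]$, and $W_v$ is optimal.

Take witnesses $\phi_\pm$ with Bloch vectors $(0,\mp1,0)$. Then $vG(W_v)=12\epsilon$. Let the record contain the learner's input and all the signs $\sigma_i$. It determines every $G(\phi_i)$.

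**Bounded degrees.** Let $d=\lfloor L^2/(8\log N)\rfloor$. In the stated range of $N$, we have $d\ge2\log N$. If $T\le Nd/20$, then some example takes more than $d$ shots with probability at most $N(2eT/(Nd))^d\le1/N$. Fix a schedule in which this does not happen, and fix all labels and signs.

Change the laws of the variables $U_i$ from one hypothesis to the other, one example at a time. Given all the other states, each non-loop shot involving example $i$ is a measurement of one copy of its state $\psi_\theta$. Any test therefore accepts with probability $\langle\psi_\theta^{\otimes d}|Q|\psi_\theta^{\otimes d}\rangle$, for some $0\preceq Q\preceq I$.

Changing $\theta$ rotates the state about the second Bloch axis. Up to a global phase,

$$\psi_\theta^{\otimes d}=\sum_{l=0}^de^{\pm il\theta}f_l,$$

where the vectors $f_l$ are orthogonal and their squared norms form a binomial distribution. Keep only the indices within $L/2$ of its mean. By Hoeffding's inequality, the discarded part has squared norm at most $2e^{-L^2/(2d)}$. The acceptance probability changes by at most $3e^{-L^2/(4d)}$.

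The truncated expression is a trigonometric polynomial in $\theta$ with frequencies in $[-L,L]$. It has the same mean under $\mu_+$ and $\mu_-$. Each replacement thus changes the acceptance probability by at most $6e^{-L^2/(4d)}\le6/N^2$.

The two records are therefore within total variation distance $7/N<1/4$. By Lemma 4,

$$T^\star>Nd/20=\Omega\big(N\lambda^{-3}\epsilon^{-4}/\log N\big).\qquad∎$$
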